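# Say Only What Helps: Stable Protected User Consent with Several Optional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Protected User Consent (PUC; Leemann et al., 2024) scores a user by the average label of everybody who disclosed at least the same information. If users disclose only what helps them, the model shapes its own training data. With one optional feature this leaves the model unchanged, but with several it does not. We ask whether one can find a *stable* PUC model, which reproduces itself on the data it induces. For two features and generic labels, retraining on accumulated data converges to a unique stable model. This fails for three features, and with four, retraining can avoid all stable models forever. Nevertheless, for any number of features, a flow algorithm computes an $\varepsilon$-stable model in time polynomial in $\log(1/\varepsilon)$ and in the size of the augmented table used to train PUC models. Small privacy costs destroy this tractability. If any fixed fraction of the strategic users, strictly between zero and one, attach a small cost $c$ to one of two features, reaching accuracy of order $c$ is PPAD-complete.

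## 1 Introduction

Consider an insurer that lets applicants submit a fitness score, a blood test, both, or neither. It promises to draw no conclusions from what is withheld. Leemann et al. (2024) formalize this promise as PUC. An applicant who submits only a fitness score is compared with everybody who submitted that score, whether or not they added a blood test.

Leemann et al. also study strategic users, and suggest automatically dropping a feature when it does not help. Their analysis covers one optional feature. In that case the empty report receives the base prediction and the complete report receives the full-information prediction, whatever anybody does.

A second feature creates feedback. Applicants who do best by submitting only their blood test leave the comparison group for their fitness score. This changes the value of that score, and hence the choices of others. A model that satisfied PUC on its training data can therefore violate PUC on the population it serves. *Can the decision maker find a model that still satisfies PUC after users have responded to it?*

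**Contribution.**

- **Definition.** We introduce stable PUC models for populations that mix strategic users with users whose sharing decisions are fixed.
- **Analysis.** We show that generic uniqueness and convergence of retraining hold for two features and fail for three. With four, retraining need not even approach stability (Theorems 1 and 2).
- **Algorithm.** We compute stable models by network flows, without using the values that non-strategic users withhold (Theorem 3).
- **Hardness.** Leemann et al. leave users who trade price against privacy to future work. For such users we determine the efficiently attainable accuracy up to a constant factor, unless PPAD is solvable in polynomial time (Theorem 4).

## 2 Related Work

**Optional and Missing Data.** The PUC predictor has the form of the complete-case submodels discussed by Fletcher Mercaldo and Blume (2020), where missingness does not respond to the model. Joren et al. (2023) let users opt into personalization, but their users seek accurate predictions rather than favorable ones.

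**Disclosure Games.** In evidence games, a Bayesian receiver conditions on the exact message sent (Hart, Kremer, and Perry, 2017). Equilibria can be built by removing groups of senders in decreasing order of payoff (Bertomeu and Cianciaruso, 2018). The closest algorithms are the flow methods for binary decisions of Hoefer, Manurangsi, and Psomas (2021) and Krishnaswamy et al. (2021). We borrow both ideas, together with the peeling of tight sets and the parametric search of Megiddo (1974, 1979). In those games a sender affects the belief at one message. Under PUC a user affects up to $2^r$ overlapping comparison groups, and handling this overlap is the new part of our algorithm.

**Performative Prediction.** Our notion of stability follows Perdomo et al. (2020), whose convergence theorem requires a weak, Lipschitz response. Best responses here are discontinuous. Farina and Perdomo (2026) dispense with continuity but obtain stable *mixtures* of models, whereas we compute a single model. Anagnostides et al. (2026) prove that finding a stable model is PPAD-complete in general, by encoding the hard problem in the distribution shift. In our reduction users can only withhold two features.

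**Learning in Games.** Retraining on accumulated data is a form of fictitious play. Our four-feature example realizes inside PUC the cycling known from Shapley (1964) and Gaunersdorfer and Hofbauer (1995).

## 3 Problem Formulation

### 3.1 Formalization and Notation

PUC conditions on the base features throughout, so we fix their value. Let $\mathcal Z$ be a finite set of vectors of $r$ optional features, called *types*, with mean labels $y_z\in[0,1]$. Users prefer high scores. As in Leemann et al., sharing behavior is independent of the label given all features.

A *report* arises from a type by replacing some entries with $*$, meaning N/A. Its *size* is the number of disclosed entries. We write $m\preceq m'$ if $m$ arises from $m'$ by such replacements. There are $n\le 2^r|\mathcal Z|$ reports. They are the distinct inputs in the table built by exhaustive PUCIDA, the augmentation method of Leemann et al.

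*Committed* users make fixed choices, for example on privacy grounds. A mass $\nu(z,m)$ of them has type $z$ and reports $m\preceq z$. We assume $\nu_0:=\min_z\nu(z,z)>0$, so that all scores are defined. In addition, a mass $p_z\ge0$ of *strategic* users has type $z$. A *profile* $\sigma$ splits each $p_z$ into masses $\sigma(z,m)$ over the reports $m\preceq z$. Masses need not be normalized.

The *pool* of $m$ consists of all users whose report is $\succeq m$. Its mass is $W_\sigma(m)\ge\nu_0$. For squared or cross-entropy loss, the PUC model $f_\sigma$ assigns to $m$ the mean label of its pool. We define the *surplus* of the pool at level $\ell$ by

$$G_\sigma(m,\ell)=\sum_z\sum_{m'\succeq m}(\nu+\sigma)(z,m')\,(y_z-\ell)=W_\sigma(m)\,\big(f_\sigma(m)-\ell\big).\tag{1}$$

For every profile, $f_\sigma(z)=y_z$, and the empty report receives the population mean $\mu$.

### 3.2 Desideratum: Stability

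**Definition 1.** A profile $\sigma$, and its model $f_\sigma$, are *$\varepsilon$-stable* if
$$\sigma(z,m)>0\quad\Longrightarrow\quad f_\sigma(m)\ge\max_{m'\preceq z}f_\sigma(m')-\varepsilon .$$
They are *stable* if this holds with $\varepsilon=0$.

**Example 1.** Let $\mathcal Z=\{0,1\}^2$ and $y_z=z_1\oplus z_2$. Committed users share everything. They have mass 2 on $(1,1)$ and mass 1 on each other type. Strategic users have mass 2, all on $(0,0)$. If masses $a$ and $2-a$ report $(0,*)$ and $(*,0)$, these reports score $1/(2+a)$ and $1/(4-a)$, while $\mu=2/7$. The profile $a=1$ is stable. Starting from $a=0$, refitting on only the latest cohort alternates between $a=2$ and $a=0$ forever.

## 4 Retraining under Protected User Consent

Example 1 suggests keeping old data. Start from any model $f_0$. In period $k$, a new cohort arrives, and its strategic users choose a profile $\tau_k$ of best responses to $f_{k-1}$. The decision maker then fits PUC to all cohorts so far:
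$$\sigma_k=(\tau_1+\dots+\tau_k)/k,\qquad f_k=f_{\sigma_k}.$$
We call this process *retraining*. All theorems are proved in the Appendix.

### 4.1 Two-Dimensional PUC

**Theorem 1 (Convergence).** *Let $r=2$, and let every value of either feature occur in at least two types. Fix all masses. For all label vectors outside a finite union of hyperplanes, there is exactly one stable model. Retraining converges to it for every initial model and every way of breaking ties.*

The theorem needs no bound on the strength of the feedback or on the share of strategic users.

### 4.2 $r$-Dimensional PUC

**Theorem 2 (Failure of retraining).**

*(a) For $r=3$, there are masses and a nonempty open set of label vectors for which there is a continuum of stable models and some run of retraining does not converge.*

*(b) There is a population with four binary features and the following property. Let $f_0$ be the PUC model of the committed users, and let strategic users split evenly among their best reports. Then retraining does not converge, and none of its limit points is a stable model.*

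## 5 Implementing Stable PUC

### 5.1 A Descending Flow Algorithm

We place strategic users in decreasing order of their final score. Let $T$ be the set of types not yet placed, initially $\{z:p_z>0\}$, and let $N(m)=\{z\in T:m\preceq z\}$. Call $m$ *open* if $N(m)\ne\emptyset$. Let $s_m(\ell)$ be the surplus that committed and already placed users contribute to the pool of $m$.

Keeping the score of $m$ at or below $\ell$ requires users with lower labels to cancel any positive surplus. Users who do this at a longer report also do it at $m$. We therefore define the *demand* of each open report recursively, longest reports first:

$$d_m(\ell)=\Big[\,s_m(\ell)-\sum_{\text{open }m'\succ m}d_{m'}(\ell)\Big]^+.\tag{2}$$

Type $z$ has *budget* $p_z(\ell-y_z)$. A *flow at level $\ell$* consists of numbers $x(z,m)\ge0$, for $z\in N(m)$, with
$$\sum_z x(z,m)=d_m(\ell),\qquad \sum_m x(z,m)\le p_z(\ell-y_z).$$
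For nonempty $S\subseteq T$, let $U(S)$ be the set of open reports with $N(m)\subseteq S$, and put
$$h_S(\ell)=\sum_{z\in S}p_z(\ell-y_z)-\sum_{m\in U(S)}d_m(\ell).$$
By the max-flow min-cut theorem, a flow exists exactly when all $h_S(\ell)\ge0$.

Set $\ell_0=1$. While $T\neq\emptyset$, round $k=1,2,\dots$ proceeds as follows.

1. Find a level $\ell_k\le\ell_{k-1}$, a flow $x$ at that level, and a nonempty $S$ with $h_S(\ell_k)=0$.
2. For $z\in S$, set $\sigma(z,m)=x(z,m)/(\ell_k-y_z)$ if $y_z<\ell_k$. If $y_z=\ell_k$, set $\sigma(z,z)=p_z$.
3. Remove $S$ from $T$ and update the functions $s_m$.

In Example 1, for $0\le\ell\le1/2$, the reports $(0,*)$ and $(*,0)$ each demand $1-2\ell$, and the other demands vanish. The budget is $2\ell$, so $\ell_1=1/3$.

### 5.2 Theoretical Analysis

**Theorem 3 (Computing stable models).** *For every $r$ and every population, the algorithm returns a stable profile. For rational input, a rounded version returns an $\varepsilon$-stable profile in time polynomial in $n$, the input length, and $\log(1/\varepsilon)$. It solves at most $n^2$ maximum flow problems and $n$ linear programs.*

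The recursion (2) is not monotone, since raising one demand can lower others. The proof shows that *any* level satisfying step 1 will do, so we never have to locate the highest one.

**Practical considerations.** The algorithm needs the masses and labels of the strategic types. Committed users enter only through the mass and label sum of each report, so their withheld values are never used.

Unless P = NP, the dependence on $n$ cannot be replaced by a polynomial in $r$ and $|\mathcal Z|$. To see this, take a graph on $r\ge2$ vertices and the following binary types, whose committed users share everything:

- the all-ones vector, with label 0, committed mass 1 and strategic mass $1/(2r)$;
- for each vertex, the vector that is zero only there, with label 1 and committed mass 1;
- for each edge, the vector that is zero only at its endpoints, with label 0 and committed mass $3r$.

A strategic user who discloses a vertex cover of size $r-j$ scores $j/(j+1+\alpha)$ for some $\alpha\in[0,1/(2r)]$. Disclosing a non-cover scores at most $1/4$. Hence a $1/(5r^2)$-stable profile uses only minimum vertex covers.

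### 5.3 Stable PUC under Privacy Costs

Now let a fraction $\eta$ of the strategic users of every type be *reluctant*. They subtract $c$ from the score of any report containing the second feature. A profile lists their choices separately, and Definition 1 applies to their net scores. Among strategic users, reluctance is thus independent of features and labels.

**Theorem 4 (Hardness).** *Let $r=2$, with feature ranges given in the input. Fix rationals $\eta\in(0,1)$ and $c\in(0,1/4]$. An $\varepsilon$-stable profile can be found in polynomial time for every fixed $\varepsilon>c$. Finding one is PPAD-complete for $\varepsilon=10^{-5}\eta(1-\eta)c$.*

The reduction exploits the protection that PUC provides. A user who adds the second feature to the first stays in the pool of the first. One score can therefore control another without being affected in return, like the input of a logic gate.

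## 6 Conclusion and Future Work

With several optional features, PUC models change the data that define them. Retraining resolves this for two features, and a flow algorithm resolves it for any number. Once users differ slightly in how they value privacy, fine accuracy becomes as hard as computing a Nash equilibrium.

Our results concern exact population quantities, finite feature spaces, and losses minimized by the mean. We leave open whether retraining with three features generically approaches the set of stable models, and the complexity when all strategic users have the same positive costs.

## Appendix A: Proofs

### A.1 Proof: Retraining Converges for Two Features

Call a report of size one a *single*. We first establish a lemma.

**Lemma 1.** *Let $U$ be a set of singles, let $I=[a,b]$ with $a<b$, and let $\xi\in\{1,-1\}$. Put $V_k(\ell)=\{m\in U:\xi(f_k(m)-\ell)>0\}$. Suppose that for all large $k$ and all $\ell\in I$,*
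$$\xi\sum_{m\in V_k(\ell)}G_{\tau_{k+1}}(m,\ell)\le0.$$
*Then every $m\in U$ has $\limsup f_k(m)\le a$ if $\xi=1$, and $\liminf f_k(m)\ge b$ if $\xi=-1$.*

**Proof.** Let $\Phi_k=\sum_{m\in U}\int_I[\xi kG_{\sigma_k}(m,\ell)]^+\,d\ell$. We have $(k+1)G_{\sigma_{k+1}}=kG_{\sigma_k}+G_{\tau_{k+1}}$. By (1), the integrand for $m$ therefore changes by exactly $\xi G_{\tau_{k+1}}(m,\ell)\mathbf 1[m\in V_k(\ell)]$, unless $\ell$ lies between $f_k(m)$ and $f_{k+1}(m)$. That interval has length $O(1/k)$, because pools have mass at least $\nu_0$, and the error on it is bounded.

Hence $\Phi_{k+1}\le\Phi_k+O(1/k)$, so $\Phi_k=O(\log k)$. By (1), $\int_I[\xi(f_k(m)-\ell)]^+d\ell\le\Phi_k/(k\nu_0)\to0$, which gives the claim. ∎

Let $\sigma^*$ be any stable profile. One exists by Theorem 3, whose proof is independent of this section. Write $f^*=f_{\sigma^*}$ and $v_z=\max_{m\preceq z}f^*(m)$. Note that $v_z\ge\max(y_z,\mu)$.

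**Step 1: generic labels.** We show that outside finitely many hyperplanes, every stable profile satisfies:

> (ND) If $p_z>0$ and $v_z=y_z$, the complete report is the only best response of $z$.

Exclude the hyperplanes $y_z=y_{z'}$ and $y_z=\mu$. Suppose (ND) fails, and let $z_0$ be the violating type with the largest label $\lambda$. Then $\lambda>\mu$, and the set $U$ of singles with $f^*=\lambda$ is nonempty. Summing $G_{\sigma^*}(m,\lambda)=0$ over $U$ gives
$$\sum_{z\ne z_0}k_z(y_z-y_{z_0})=0,$$
where $k_z$ is the mass of type $z$ in these pools, counted with multiplicity. The strategic part of $k_z$ equals

- $0$ if $v_z<\lambda$ or $v_z>\max(\lambda,y_z)$;
- $p_z$ if $v_z=\lambda$;
- $0$, $p_z$ or $2p_z$ if $v_z=y_z>\lambda$, since $z$ then reports completely by the choice of $z_0$.

The committed part depends only on $U$. So $(k_z)$ lies in a finite set that does not depend on the labels. It is nonzero because every feature value occurs in two types. We exclude the resulting hyperplanes.

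**Step 2: the highest discrepancy.** Call a single *bad* if $f_k(m)\not\to f^*(m)$, and suppose one exists. Define
$$\lambda=\max_{m\text{ bad}}\max\{f^*(m),\ \limsup f_k(m)\}.$$
Scores of reports with $f^*>\lambda$ converge to $f^*$, and all other scores have $\limsup\le\lambda$.

Consider a strategic type with $v_z>\lambda$. For large $k$, its best responses to $f_k$ are among its best responses to $f^*$. By (ND), it either reports completely, or joins no pool of a single with $f^*\le\lambda$. Its membership in such pools is thus the same under $\tau_{k+1}$ and $\sigma^*$. Call these users and the committed users *settled*. Unsettled types have $y_z\le v_z\le\lambda$.

**Step 3: no overshooting.** Let $U$ be the set of singles with $f^*<\lambda$. Choose $I$ strictly below $\lambda$ and strictly above every value of $f^*$ smaller than $\lambda$. Take $\xi=1$, $\ell\in I$, and $V=V_k(\ell)$ for large $k$.

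Delete from $\sigma^*$ the strategic users with $y_z=v_z<\lambda$. Their labels are at least the mean of every pool they belong to. Each reduced pool of $m\in U$ therefore has nonpositive surplus at level $f^*(m)$, and hence at $\ell$.

We check that no type contributes more to $\sum_{m\in V}G(m,\ell)$ under $\tau_{k+1}$ than under the reduced $\sigma^*$. Settled users contribute equally. An unsettled type with $y_z=\lambda$ has positive surplus, and by (ND) it already joins all its possible pools under $\sigma^*$.

Every other unsettled type has $y_z<\ell$, so it contributes at most zero under $\tau_{k+1}$. Suppose its contribution under the reduced $\sigma^*$ is negative. Then $y_z<v_z$, so it sends no complete report and contributes at least $p_z(y_z-\ell)$. It also sends some $m\in V$, so $v_z=f^*(m)<\ell<f_k(m)$. Its best responses to $f_k$ thus score above $\ell>\max(y_z,\mu)$, and must be singles in $V$. Under $\tau_{k+1}$ it contributes exactly $p_z(y_z-\ell)$.

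Lemma 1 now gives $\limsup f_k(m)<\lambda$ on $U$. Consequently, some bad single has $f^*(m)=\lambda$ and $\liminf f_k(m)<\lambda$.

**Step 4: no undershooting.** Now let $U$ be the set of singles with $f^*=\lambda$. Put
$$\lambda_0=\min_{m\in U}\liminf f_k(m)<\lambda,\qquad\delta=(\lambda-\lambda_0)/3,\qquad I=[\lambda_0,\lambda_0+\delta].$$
Take $\xi=-1$, $\ell\in I$, and $V=V_k(\ell)$ for large $k$. We claim
$$\sum_{m\in V}G_{\tau_{k+1}}(m,\ell)\ \ge\ \sum_{m\in V}G_{\sigma^*}(m,\lambda)=0.$$
Settled users contribute at least as much on the left as on the right. Unsettled types contribute at most zero on the right.

Suppose an unsettled type contributes negatively on the left. Then $y_z<\ell$, some $m\in V$ is available to it, and it sends a single in $V$ or its complete report. So all its reports have $f_k<\ell$. It follows that $v_z=\lambda$, that $\mu<\ell$, and that all its singles in $U$ lie in $V$. Its contribution on the right is therefore $p_z(y_z-\lambda)$.

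On the left, each unit of its mass sending an incomplete report contributes at least $y_z-\ell\ge y_z-\lambda$. If it sends the complete report, then $y_z\ge f_k(m)\ge\lambda_0-\delta\ge2\ell-\lambda$, and each such unit contributes at least $2(y_z-\ell)\ge y_z-\lambda$. This proves the claim.

Lemma 1 gives $\lambda_0\ge\lambda_0+\delta$, a contradiction. Thus $f_k\to f^*$. Since $\sigma^*$ was arbitrary, the stable model is unique. ∎

### A.2 Counterexamples: Three and Four Features

**Three features.** Let all committed users share everything, and take the following population.

| type | 001 | 002 | 000 | 010 | 100 | 110 |
|---|---|---|---|---|---|---|
| label | 0 | 1/4 | 1 | 0 | 0 | 1 |
| committed mass | 1 | 1 | 2 | 1 | 1 | 9/2 |
| strategic mass | 2 | 2 | 0 | 0 | 0 | 0 |

Here $\mu=1/2$. Let strategic masses $a$ of type 001 and $b$ of type 002 report $(0,0,*)$, and let the rest disclose nothing. On the segment $2a+b=1$, that report scores $1/2$. Reports disclosing the third entry of a strategic type score at most $1/4$, and
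$$f(0,*,*)=f(*,0,*)=\frac12-\frac1{2(5+a+b)}.$$
Every profile on the segment is therefore stable, and their models differ.

Start retraining at one of these models. Let cohorts alternate between the two endpoints, in blocks whose lengths grow so fast that each block dominates all earlier ones. All averages stay on the segment, so every cohort best responds, and both endpoint models are limit points.

The tie $f(0,0,*)=\mu$ is one linear equation in $(a,b)$, and all other comparisons are strict. The argument therefore survives small changes of labels and the addition of small committed masses on further types.

**Four features.** Let $\mathcal Z=\{0,1\}^4$. Set $y_z=1$ if $z$ has even parity and $y_z=0$ otherwise. Strategic users have mass 4, spread uniformly over the odd types. Each committed group below is uniform over the types with its label and over the disclosure sets of its size.

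| report size $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| mass $H_i$ with label 1 | 0 | 1 | 1 | 0 | 1 |
| mass $L_i$ with label 0 | 5 | 3 | 0 | 0 | 3 |

Call a profile *symmetric* if a fraction $x_i$ of each strategic type discloses a uniformly random set of size $i$. A group of mass $w$ and report size $i$ puts mass $w2^{-j}\binom ij/\binom4j$ into each pool of a report of size $j\le3$. Such a report therefore scores $1/(1+o_j)$, where
$$o_j=\frac{\sum_i\binom ij(L_i+4x_i)}{\sum_i\binom ijH_i}.$$
For $x=(x_1,x_2,x_3)$ summing to one, this gives
$$o_0=5,\quad o_1=\frac{15+4x_1+8x_2+12x_3}7,\quad o_2=\frac{18+4x_2+12x_3}7,\quad o_3=3+x_3 .$$
Sizes 0 and 4 are then never optimal. For $j=1,2,3$,
$$7o_j=(\Gamma x)_j+19x_1+22x_2+28x_3,\qquad \Gamma=\begin{pmatrix}0&1&-1\\-1&0&2\\2&-1&0\end{pmatrix},$$
so users choose sizes that minimize $(\Gamma x)_j$.

The committed users alone have $(o_0,\dots,o_3)=(11/3,15/7,18/7,3)$, so the first cohort chooses size 1. All cohorts are symmetric. Let $X^k$ be the sum of their first $k$ size distributions.

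We claim that $\min_j(\Gamma X^k)_j\le-1$ for all $k$. This holds for $k=1$. The columns of $\Gamma$ have nonnegative sums, so the set $J$ of sizes attaining a negative minimum has at most two elements. By inspection, some $j\in J$ has $\Gamma_{ji}\le0$ for all $i\in J$. The next cohort is supported on $J$, so entry $j$ does not increase, which proves the claim.

Every limit point $f$ of retraining is thus the model of a symmetric profile $x$ with $\min_j(\Gamma x)_j\le0$. Suppose $f$ is stable. By (1), the stable profiles with model $f$ form a convex set. This set is invariant under permuting coordinates and flipping an even number of them. Averaging gives a symmetric member, which equals $x$ because $o_2$ and $o_3$ determine $x$.

Stability of $x$ yields
$$\min_j(\Gamma x)_j=x^\top\Gamma x=x_3(x_1+x_2)\ge0.$$
Hence $\Gamma x\ge0$ and $x_3\in\{0,1\}$. If $x_3=1$, then $(\Gamma x)_1=-1$. If $x_3=0$, then $(\Gamma x)_2\ge0$ forces $x_2=1$, and $(\Gamma x)_3=-1$. Both cases are contradictions.

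Finally, if $f_k$ converged to some $f$, all late cohorts would best respond to $f$. Any limit point of $\sigma_k$ would then be a stable profile with model $f$, which we have excluded. ∎

### A.3 Proof: The Descending Flow Algorithm

**Each round is well defined.** We maintain that a flow exists at $\ell_{k-1}$. At $\ell_0=1$, all demands vanish and all budgets are nonnegative. At level $-1$, budgets are negative. The continuous function $\min_S h_S$ therefore has a zero $\ell_k\le\ell_{k-1}$. Any such zero satisfies $\ell_k\ge y_z\ge0$ for all $z\in T$.

Only types in $S$ can serve $U(S)$, and $h_S(\ell_k)=0$. So each $z\in S$ spends its whole budget, and spends it on $U(S)$. Step 2 therefore places exactly mass $p_z$. All of it goes to $U(S)$, which contains the complete report $z$.

The users placed on $m'\in U(S)$ have total surplus $-d_{m'}(\ell_k)$ at level $\ell_k$. If $w_{m'}$ is their mass, the update in step 3 is
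$$s_m(\ell)\leftarrow s_m(\ell)+\sum_{m'\in U(S),\ m'\succeq m}\big(w_{m'}(\ell_k-\ell)-d_{m'}(\ell_k)\big).\tag{3}$$
The reports that cease to be open are exactly those in $U(S)$. At level $\ell_k$, the terms that leave the sum in (2) are the ones subtracted in (3). By induction from longer to shorter reports, all remaining demands at $\ell_k$ are unchanged. The rest of $x$ is thus a flow at $\ell_k$, as required.

**The output is stable.** Let $m\in U(S)$ in round $k$. Every open $m'\succeq m$ also lies in $U(S)$, and no user placed later enters the pool of $m$. Using the quantities from the start of round $k$, the final surplus is
$$G_\sigma(m,\ell_k)=s_m(\ell_k)-\sum_{\text{open }m'\succeq m}d_{m'}(\ell_k).$$
By (1) and (2),
$$f_\sigma(m)\le\ell_k,\quad\text{with equality if }d_m(\ell_k)>0.\tag{4}$$
A type placed in round $k$ sends reports of positive demand, or sends its complete report and has $y_z=\ell_k$. Either way it receives $\ell_k$. Each of its alternatives closes in some round $j\ge k$, and so scores at most $\ell_j\le\ell_k$.

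**Implementing step 1.** Keep an interval with no flow at its left endpoint and a flow at its right endpoint, initially $[-1,\ell_{k-1}]$. Visit the open reports from longest to shortest. Once all demands above $m$ are affine on the interval, the expression inside (2) is affine too. If it changes sign in the interior, test its root with one maximum flow and replace the appropriate endpoint. After at most $n$ tests, all demands are affine on the interval.

A linear program now finds the least level $\ell_k$ in the interval that admits a flow, together with a flow $x$. This level exceeds the left endpoint. Hence some $h_S$ vanishes there and has positive slope.

A set $S$ satisfies $h_S(\ell_k)=0$ exactly when its members exhaust their budgets and $N(m)\subseteq S$ whenever $x(z,m)>0$ for some $z\in S$. Taking the closure of each single type under the latter rule finds such a set. There are at most $n$ rounds.

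**Rounding.** Choose an integer $D\ge2n/(\varepsilon\nu_0)$ of polynomial bit length such that all input masses, and their products with labels, are multiples of $1/D$. In (3), round each $w_{m'}$ down to a multiple of $1/D$. Values at $\ell_k$ do not change, so the invariant survives.

Each report is rounded once, so stored and true surpluses differ by at most $n/D$ on $[0,1]$. Thus (4) holds up to an error of $n/(D\nu_0)\le\varepsilon/2$, and the output is $\varepsilon$-stable.

It remains to bound bit lengths. Let $P$ be the total mass. All stored slopes are multiples of $1/D$, of magnitude at most $P$. Suppose all stored intercepts are multiples of $1/(DQ)$, where initially $Q=1$.

On the final interval, the $i$-th visited demand is an integer combination of the $s_m$ whose coefficients have absolute sum at most $2^{i-1}$. The function $h_S$ with positive slope therefore has slope $B/D$ for an integer $0<B\le2^{n+1}PD$. Its root $\ell_k$ is a multiple of $1/(BQ)$, so by (3) the new intercepts are multiples of $1/(DBQ)$.

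Thus $\log Q$ grows by $O(n+\log(PD))$ per round. The intercepts have magnitude at most $P+n/D$, so all numbers have polynomial length. ∎

### A.4 Proof: PPAD-Completeness under Privacy Costs

**The case $\varepsilon>c$.** Ignore the costs and apply Theorem 3 with accuracy $\varepsilon-c$. Costs change any comparison of two reports by at most $c$.

**Membership.** Let $q$ list the report distributions of all strategic groups, and let $u(q)$ list their net scores. Let $F(q)$ be the Euclidean projection of $q+u(q)$ onto the product of simplices. The map $F$ is computable in polynomial time. Since pools have mass at least $\nu_0$, both $u$ and $F$ have Lipschitz constants of polynomial bit length.

For such maps, finding $q$ with $\|F(q)-q\|_\infty\le\gamma$, with $\gamma$ given in binary, is in PPAD (Etessami and Yannakakis, 2010). By the optimality conditions of the projection, every report used by $F(q)$ is within $2\gamma$ of optimal under $u(q)$. For a small enough $\gamma$ of polynomial length, $F(q)$ is therefore $\varepsilon$-stable.

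**The hard problem.** Pure-Circuit asks for values in $\{0,1,\bot\}$ on the nodes of a circuit that may contain cycles. Each node is the output of exactly one gate, and the nodes of a gate are distinct. The constraints are:

- NOT negates an input in $\{0,1\}$.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-hard even if each node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

We restate it on a loopless directed graph. Each node $v$ has $e_v\in\{1,2\}$ inputs, at most two out-neighbors, and a threshold $\theta_v\in\{1/4,3/4\}$. We seek values $x_v\in[0,1]$ such that
$$\begin{aligned}x_u\le\theta_v-\tfrac14\text{ for all inputs }u&\ \Longrightarrow\ x_v=1,\\ x_u\ge\theta_v+\tfrac14\text{ for some input }u&\ \Longrightarrow\ x_v=0.\end{aligned}\tag{5}$$
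Read values in $(0,1)$ as $\bot$. One node implements NOT or NOR. For PURIFY with input $u$, feed $u$ into two new nodes with thresholds $1/4$ and $3/4$, and negate each. The first new node is 0 if $x_u\ge1/2$, and the second is 1 if $x_u\le1/2$. Boolean inputs are copied to both outputs. So solving (5) is PPAD-hard.

**The population.** We use cost 1 and labels in $[-2,2]$. The map $y\mapsto1/2+cy$ restores the original scale. Set
$$\delta=\tfrac1{100},\qquad K=\Big\lceil3+\tfrac1\eta+\tfrac{2\delta}{1-\eta}\Big\rceil,\qquad M=100K,$$
$$\phi_v(j)=\frac{\theta_v-\delta j}{M+\delta j},\qquad t_v=\phi_v\big(e_v-\tfrac12\big).$$
Then $|t_v|\le1/M$. Since $K\le2/(\eta(1-\eta))$, it suffices to treat accuracy $\varepsilon'=1/(500M)$ on this scale.

Write $R_v=(v,*)$ and $C_v=(*,v)$. All committed users share everything. Create the following types, each with committed mass 1.

- A *driver* $(v,v)$ for every node $v$, with label $1+t_v$ and strategic mass $1/\eta$. Its reluctant mass is 1.
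- A *sensor* $(v,u)$ for every input $u$ of $v$, with label $-1$ and strategic mass $\delta/(1-\eta)$. Its non-reluctant strategic mass is $\delta$.

The users of these types who can join any given $R_v$ or $C_v$ pool have total mass at most $K$.

The *anchor* of $R_v$ consists of the committed users, strategic drivers and reluctant sensors with first feature $v$. The anchor of $C_v$ consists of the committed users and non-reluctant strategic drivers with second feature $v$.

Add to each anchor one committed type with a fresh value in the other feature. Choose its mass and label so that the anchor has mass $M$ and label sum $\theta_v$ for $R_v$, or label sum 0 for $C_v$. The required labels have magnitude at most $(1+2K)/(M-K)<1/10$. The same bound holds for $f_\sigma(R_v)$ and $f_\sigma(C_v)$ under every profile.

Finally, add a committed type with two fresh values, label $-2$, and three times the mass of everybody else. Then $\mu\le-1$.

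**Decoding.** In an $\varepsilon'$-stable profile, these bounds force the following behavior.

| strategic group | possible reports |
|---|---|
| non-reluctant driver $(v,v)$ | complete |
| reluctant driver $(v,v)$ | $R_v$, or complete with net score $t_v$ |
| reluctant sensor $(v,u)$ | $R_v$ |
| non-reluctant sensor $(v,u)$ | $R_v$ or $C_u$ |

In particular, each anchor belongs to its pool. Let $x_v\in[0,1]$ be the mass of reluctant drivers $(v,v)$ who report completely. Let $\delta j_v$ and $\delta i_v$ be the masses of non-reluctant sensors sending $R_v$ and $C_v$, so that $j_v\le e_v$ and $i_v\le2$. Then
$$f_\sigma(R_v)=\phi_v(j_v),\qquad f_\sigma(C_v)=\frac{x_v(1+t_v)-\delta i_v}{M+x_v+\delta i_v}.$$
These formulas give
$$|Mf_\sigma(R_v)-\theta_v|\le\tfrac1{20},\qquad|Mf_\sigma(C_v)-x_v|\le\tfrac1{20}.$$
Moreover, $-\phi_v'(j)=\delta(M+\theta_v)/(M+\delta j)^2\ge\delta/(2M)$ on $[0,2]$. Increasing $j$ by $1/2$ thus lowers $\phi_v$ by at least $1/(400M)>\varepsilon'$.

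Suppose all inputs satisfy $x_u\le\theta_v-1/4$. Then $f_\sigma(R_v)-f_\sigma(C_u)\ge3/(20M)>\varepsilon'$ for each of them, so $j_v=e_v$. Hence $f_\sigma(R_v)<t_v-\varepsilon'$, which forces $x_v=1$.

Suppose instead that some input satisfies $x_u\ge\theta_v+1/4$. Then all non-reluctant sensors $(v,u)$ send $C_u$, so $j_v\le e_v-1$. Hence $f_\sigma(R_v)>t_v+\varepsilon'$, which forces $x_v=0$.

Thus $x$ satisfies (5). The population has size linear in that of the circuit, which completes the reduction. ∎
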